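# Logistic Variational Bayes Beyond the Exact ELBO

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational methods for logistic models bound the evidence by a sum of one term per observation, minus a Kullback–Leibler divergence. Successive bounds have approached the exact Gaussian evidence lower bound (ELBO), which is usually regarded as the limit of this approach. We show that it is not the limit. For log-concave models, each Gaussian marginal may be replaced separately by any more log-concave law with the same mean, at the price of the difference in entropies. For logistic regression this gives a bound whose terms strictly improve on the exact ELBO precisely when the marginal standard deviation exceeds 2. No bound of the same form improves on it below that threshold, or by more than half a nat per observation above it. With $n$ observations, $d$ covariates and any Gaussian prior, its optimized gap to the log evidence is at most $\frac d2\log\log(en/d)+1.2d$. This is optimal up to $O(d)$, whereas the gap of the exact ELBO is unbounded even for $n=d=1$. For Gaussian process classification we prove a refinement that is exact for independent latent values and contains Šidák's correlation inequality.

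## 1 Introduction

In Bayesian logistic regression, responses $y_i\in\{0,1\}$ depend on nonzero covariates $x_i\in\mathbb R^d$ through
$$\log p(y_i\mid f_i)=y_if_i-\psi(f_i),\qquad f_i=x_i^\top\beta,\qquad \psi(f)=\log(1+e^f),$$
and $\beta$ has a prior $p$. Gaussian process (GP) classification is the case in which $\beta$ lists the latent function values and the $x_i$ are coordinate vectors. The evidence $p(y)$ and the posterior $\pi$ have no closed form.

Gaussian variational inference selects $q=N(\mu,\Sigma)$ by maximizing
$$\mathcal F_\eta(q)=\sum_{i=1}^n\big(y_i\vartheta_i-\eta(\vartheta_i,\tau_i)\big)-D_{\rm KL}(q\|p),\qquad \vartheta_i=x_i^\top\mu,\quad\tau_i^2=x_i^\top\Sigma x_i.\tag{1}$$
The exact ELBO corresponds to $\eta_\infty(\vartheta,\tau)=\mathbb E\,\psi(\vartheta+\tau\xi)$, where $\xi\sim N(0,1)$.

Much work has gone into tractable upper bounds on $\eta_\infty$. These include the quadratic bound of Jaakkola & Jordan (2000), which Durante & Rigon (2019) identified with Pólya-Gamma augmentation, and the bounds of Knowles & Minka (2011), Marlin et al. (2011) and Anceschi et al. (2024). Komodromos et al. (2024) constructed closed-form bounds $\eta_l$ converging to $\eta_\infty$, and found empirically that the tighter bound reduces variance underestimation. For sparse GPs, Titsias (2025) and Bui et al. (2025) obtained tighter objectives by enlarging the set of Gaussian covariances. None of these objectives can exceed the best exact Gaussian ELBO.

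That ceiling matters when the latent function has large amplitude. Expectation propagation (EP; Minka, 2001) is then much more accurate in practice (Nickisch & Rasmussen, 2008), but it comes with no general guarantee of bounding the evidence.

What one needs from (1), however, is only that it lie below $\log p(y)$. We call $\eta:\mathbb R\times(0,\infty)\to\mathbb R$ a **local bound** if $\mathcal F_\eta(q)\le\log p(y)$ for every dataset, every log-concave prior and every nondegenerate Gaussian $q$. We ask how small a local bound can be.

The closest mathematical results are the Gaussian correlation inequalities of Šidák (1967), Royen (2014) and Nakamura & Tsuji (2025). They decouple centred log-concave factors under a Gaussian prior, which in our setting forces $q$ to keep the prior covariance. A recent preprint (arXiv:2612.29273) recasts the centred inequality as an entropy inequality for minorants in the convex order, and also uses martingales. Our first proof is of that kind, and we claim no priority for the viewpoint. The new step is subadditivity for the loss of *differential* entropy, which allows $q$ to be chosen independently of the prior.

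**Contributions:** We prove a lower bound on the evidence of log-concave models that has one term per observation and dominates the exact ELBO (Theorem 2.1). We determine how small a logistic local bound can be, exactly for $\tau\le2$ and within $1/2$ for all $\tau$ (Theorem 2.2). We give a refinement for Gaussian priors (Theorem 2.3). Finally, we find the best worst-case gap of a local bound up to $O(d)$, and deduce a guarantee against variance underestimation (Section 3).

## 2 Proposal

Write $h$ for differential entropy and $\gamma_k=N(0,I_k)$. For a Gaussian law $q$, write $\nu\prec q$ if $\nu$ has the same mean as $q$ and a log-concave density with respect to $q$.

### 2.1 A New Bound

Let $W$ be a standard Brownian motion in $\mathbb R^k$. A *control* is a process of symmetric matrices $0\preceq\Gamma_t\preceq I$, progressively measurable in the filtration of $W$. Its endpoint and cost are
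$$X^\Gamma=\int_0^1\Gamma_t\,dW_t,\qquad \mathcal C(\Gamma)=\frac12\,\mathbb E\int_0^1\operatorname{tr}\Big[\frac{(I-\Gamma_t)^2}{1-t}+I-\Gamma_t^2\Big]dt.$$
For convex $g$, define
$$\mathcal E(g)=\inf_\Gamma\big\{\mathbb E\,g(X^\Gamma)+\mathcal C(\Gamma)\big\}.\tag{2}$$
Jensen's inequality and the choice $\Gamma\equiv I$ give $g(0)\le\mathcal E(g)\le\mathbb E_{\gamma_k}g$. Our main result, proved in Appendix A.1, says that $\mathcal E$ may replace the Gaussian expectation in every term of the ELBO at once.

**Theorem 2.1.** *Let the prior $p$ be log-concave. Let $f_i=X_i\beta$, where $X_i\in\mathbb R^{k_i\times d}$ has rank $k_i$, and let $p(y_i\mid f_i)$ be bounded, upper semicontinuous and log-concave in $f_i$. For a nondegenerate Gaussian $q$, let $q_i=N(\vartheta_i,T_i)$ be the law of $f_i$, and put $g_i(z)=-\log p(y_i\mid\vartheta_i+T_i^{1/2}z)$. Then*
$$\log p(y)\ge-\sum_{i=1}^n\mathcal E(g_i)-D_{\rm KL}(q\|p).\tag{3}$$
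*Moreover, $-\mathcal E(g_i)\ge\mathbb E_{\nu_i}\log p(y_i\mid f_i)+h(\nu_i)-h(q_i)$ for every $\nu_i\prec q_i$. Hence*
$$\log p(y)\ge\sum_{i=1}^n\Big(\mathbb E_{\nu_i}\log p(y_i\mid f_i)+h(\nu_i)-h(q_i)\Big)-D_{\rm KL}(q\|p).\tag{4}$$

Taking $\nu_i=q_i$ in (4) recovers the ELBO. In general the $\nu_i$ are chosen separately, and need not be the marginals of any distribution of $\beta$. The design may be collinear and $n$ may exceed $d$. Vector-valued $f_i$ cover softmax likelihoods.

The right side of (4) is also the expression for the EP approximation to the log evidence, in which $\nu_i$ matches the mean and variance of $q_i$. Replacing variance matching by $\nu_i\prec q_i$ therefore turns that approximation into a guaranteed bound. Some restriction is necessary: with constant likelihoods and $\nu_i$ wider than $q_i$, the right side would grow with $n$.

### 2.2 Applications to Classification

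#### 2.2.1 Variational Logistic Regression

Define
$$\eta_*(\vartheta,\tau)=\mathcal E\big(\psi(\vartheta+\tau\,\cdot)\big).$$
Since $X^\Gamma$ is centred, the linear part of the log-likelihood passes through (2) unchanged. By Theorem 2.1, $\eta_*$ is a local bound, and $\eta_*\le\eta_\infty$. The next theorem, proved in Appendix A.2, compares it with all other local bounds.

**Theorem 2.2.** *Let $\eta$ be any local bound.*

*(a) If $\tau\le2$, then $\eta(\vartheta,\tau)\ge\eta_*(\vartheta,\tau)=\eta_\infty(\vartheta,\tau)$.*

*(b) If $\tau>2$, then $\eta_*(\vartheta,\tau)<\eta_\infty(\vartheta,\tau)$ for every $\vartheta$.*

*(c) For all $\vartheta$ and $\tau$, $\eta(\vartheta,\tau)\ge\eta_*(\vartheta,\tau)-\frac12$.*

*(d) For all $\tau$, $\eta(0,\tau)\ge\log(\tau\sqrt{2e/\pi})$. As $\tau\to\infty$, $\eta_*(0,\tau)=\log(\tau\sqrt{2e/\pi})+o(1)$.*

Since $\eta_\infty(0,\tau)\ge\tau/\sqrt{2\pi}$, a penalty linear in $\tau$ has become logarithmic. The lower bounds in (c) and (d) need validity of $\eta$ only for Gaussian priors.

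There is no need to solve the control problem in order to use the theorem. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. Truncating $N(\vartheta,\tau^2)$ to $\vartheta\pm a\tau$ lowers its entropy by
$$L(a)=-\log\big(2\Phi(a)-1\big)+\frac{a\phi(a)}{2\Phi(a)-1}.$$
The bound $\eta_l$ of Komodromos et al. (2024) is the Gaussian expectation of
$$\psi_l(f)=f_++\sum_{k=1}^{2l-1}\frac{(-1)^{k-1}}{k}e^{-k|f|}\ \ge\ \psi(f).$$
By Theorem 2.1 and convexity of $\psi$, both of the following are at least $\eta_*$, and so are local bounds:
$$\eta_{l,a}(\vartheta,\tau)=\mathbb E\big[\psi_l(\vartheta+\tau\xi)\ \big|\ |\xi|\le a\big]+L(a),\tag{5}$$
$$\eta^{(a)}(\vartheta,\tau)=\tfrac12\psi(\vartheta+a\tau)+\tfrac12\psi(\vartheta-a\tau)+L(a).\tag{6}$$
The first has a closed form in terms of $\Phi$, and reduces to $\eta_l$ at $a=\infty$. The parameter $a$ may be chosen separately for each observation.

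#### 2.2.2 Gaussian Process Classification

Under a Gaussian prior, the prior variance of each $f_i$ is known and can be used to improve (4). The proof, in Appendix A.3, requires a different argument.

**Theorem 2.3.** *In Theorem 2.1, let the prior be Gaussian and the $f_i$ scalar. Let $p_i$ be the prior law of $f_i$, with variance $s_i^2$, and suppose that $q_i$ has variance $\tau_i^2\le s_i^2$. Then for all $\nu_i\prec q_i$,*
$$\log p(y)\ge\sum_{i=1}^n\Big(\mathbb E_{\nu_i}\log p(y_i\mid f_i)-D_{\rm KL}(\nu_i\|p_i)+D_{\rm KL}(q_i\|p_i)\Big)-D_{\rm KL}(q\|p).\tag{7}$$

The $i$th term exceeds its counterpart in (4) by $(\tau_i^2-\operatorname{Var}\nu_i)/(2s_i^2)\ge0$. Three special cases show the range of (7).

1. With $\nu_i=q_i$, it is the exact ELBO.
2. With $q=p$ and indicators of centred intervals as likelihoods, it gives Šidák's inequality.
3. If the latent values are independent a priori, it holds with equality. Take $\nu_i$ to be the posterior marginals and $q$ the prior translated to the posterior mean.

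The theorem also applies to the sparse family $q(f,u)=p(f\mid u)q(u)$ of Hensman et al. (2015). The last term is then $D_{\rm KL}(q(u)\|p(u))$.

For a positive likelihood, a convenient choice is $\nu_i(f)\propto p(y_i\mid f)\,N(f;m_i,\tau_i^2)$. Put $\ell_i(m)=\log\mathbb E\,p(y_i\mid m+\tau_i\xi)$. The mean constraint becomes $\vartheta_i=m_i+\tau_i^2\ell_i'(m_i)$, and the $i$th term of (7) equals
$$\ell_i(m_i)+\frac{\tau_i^2}{2}\Big(\ell_i'(m_i)^2+\big(1-\tau_i^2/s_i^2\big)\ell_i''(m_i)\Big).\tag{8}$$
For the probit link, $\ell_i(m)=\log\Phi\big((2y_i-1)m/\sqrt{1+\tau_i^2}\big)$.

### 2.3 Computational Complexity

All these bounds use the same marginals and the same global divergence as the ELBO. They therefore allow mean-field covariances, inducing points and minibatches. Per observation, (5) takes $O(l)$ function evaluations, (6) takes $O(1)$, and (8) requires the solution of one monotone scalar equation.

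The objective $\mathcal F_{\eta^{(a)}}$ is concave in $\mu$ and the Cholesky factor of $\Sigma$. Indeed, (6) is convex in $(\vartheta,\tau)$ and nondecreasing in $\tau$, and each $\tau_i$ is convex in that factor.

## 3 Worst-Case Performance

Let $\Delta_\eta=\log p(y)-\sup_q\mathcal F_\eta(q)$, where the supremum is over all Gaussians. The results of this section are proved in Appendices A.4 and A.5.

**Theorem 3.1.**

*(a) For every Gaussian prior and every dataset whose design has rank $r$,*
$$\Delta_{\eta_*}\le\Delta_{\eta^{(a)}}\le\frac r2\log\log\frac{en}{r}+1.2\,r,\qquad a=2\sqrt{\log(en/r)}.$$

*(b) For every local bound $\eta$ and all $n\ge d$, there is a dataset with prior $N(0,I_d)$ for which*
$$\Delta_\eta\ge\frac d2\log\log\frac{en}{d}-3d.$$

*(c) The gap $\Delta_{\eta_\infty}$ is unbounded over datasets with $n=d=1$ and prior $N(0,1)$.*

Part (a) allows separable and misspecified data, and does not depend on the scale of the covariates or the prior. A Gaussian that achieves it is found by one concave maximization.

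| Bound | $\eta(0,\tau)$ as $\tau\to\infty$ | Worst-case gap for given $n\ge d$ |
|---|---|---|
| Jaakkola–Jordan | $\sim\tau/2$ | $\infty$ |
| $\eta_l$ and exact ELBO | $\sim\tau/\sqrt{2\pi}$ | $\infty$ |
| $\eta_*$ | $\sim\log\tau$ | $\frac d2\log\log(en/d)+O(d)$ |

The same separation appears in the fitted variances.

**Corollary 3.2.** *Let $r=d$, and let $q=N(\mu,\Sigma)$ be any Gaussian for which $\log p(y)-\mathcal F_{\eta_*}(q)$ satisfies the bound in Theorem 3.1(a). Then, for a universal constant $c>0$,*
$$(\det\Sigma)^{1/d}\ge\frac{c}{\log(en/d)}\,(\det\operatorname{Cov}\pi)^{1/d}.$$
*For the maximizer of the exact ELBO, no such inequality holds, even when $n=d=1$.*

## 4 Discussion

Among local bounds, the exact expectation of the softplus function is optimal for $\tau\le2$ and for no larger $\tau$. Going below it gives a bound whose error depends only on the size of the problem.

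Several questions remain. For $\tau>2$ we have not shown that $\eta_*$ is exactly minimal, and the linear terms in Theorem 3.1 do not match. Concavity is established for the objective built from (6), but not for $\mathcal F_{\eta_*}$ or (7). Corollary 3.2 controls the geometric mean of the variances, which does not imply coverage in each direction. Our results are theoretical, and the effect on hyperparameter selection remains to be tested.

## A Proofs

### A.1 Proof of Theorem 2.1

We use two facts about the Föllmer process (Lehec, 2013), in the form given by Eldan & Mikulincer (2020, equations (9)–(12) and Lemma 3).

- Every control satisfies $D_{\rm KL}(X^\Gamma\|\gamma_k)\le\frac12\int_0^1\mathbb E\operatorname{tr}(I-\Gamma_t)^2/(1-t)\,dt$.
- Every $\nu\prec\gamma_k$ is the law of $X^\Gamma$ for a control that attains equality.

Now $h(\gamma_k)-h(X)=D_{\rm KL}(X\|\gamma_k)+\frac12(k-\mathbb E|X|^2)$. Itô's isometry therefore gives
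$$h(\gamma_k)-h(X^\Gamma)\le\mathcal C(\Gamma),\tag{9}$$
with equality for the control representing $\nu\prec\gamma_k$. This proves the second assertion of the theorem.

To prove (3), we merge the controls of the individual observations into a single control. The first lemma does this at one instant. Throughout, the $A_i\in\mathbb R^{k_i\times d}$ satisfy $A_iA_i^\top=I$.

**Lemma A.1.** *Let $b(v)=\alpha(1-\sqrt v)^2+\alpha'(1-v)$, where $\alpha,\alpha'>0$. Given matrices $0\preceq G_i\preceq I_{k_i}$, there is a matrix $0\preceq\Gamma\preceq I_d$, which is a Borel function of $(G_i)$, such that*
$$A_i\Gamma^2A_i^\top\preceq G_i^2\ \text{ for all }i,\qquad\operatorname{tr}b(\Gamma^2)\le\sum_i\operatorname{tr}b(G_i^2).$$

*Proof.* Minimize $\operatorname{tr}b(C)$ over $0\preceq C\preceq I$, subject to $A_iCA_i^\top\preceq G_i^2$ for all $i$. The feasible set is compact and contains $0$, and $b$ is strictly convex. So there is a unique minimizer, and we let $\Gamma$ be its square root. The minimum value is lower semicontinuous in $(G_i)$. The minimizer thus has a Borel graph, and is a Borel function.

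For $\lambda\ge0$, put $\varphi(\lambda)=\min_{0\le v\le1}\{\lambda v+b(v)\}$. This function is concave and nonnegative, with $\varphi(0)=0$. For $H\succeq0$,
$$\min_{0\preceq C\preceq I}\big\{\operatorname{tr}HC+\operatorname{tr}b(C)\big\}=\operatorname{tr}\varphi(H),\tag{10}$$
because $\operatorname{tr}b(C)\ge\sum_jb(C_{jj})$ in an eigenbasis of $H$, with equality for diagonal $C$. By the minimax theorem,
$$\operatorname{tr}b(\Gamma^2)=\sup_{H_i\succeq0}\Big\{\operatorname{tr}\varphi\Big(\sum_iA_i^\top H_iA_i\Big)-\sum_i\operatorname{tr}H_iG_i^2\Big\}.$$

The inequality of Rotfel'd (1969) states that $\operatorname{tr}\varphi(H+H')\le\operatorname{tr}\varphi(H)+\operatorname{tr}\varphi(H')$ for such $\varphi$ and all $H,H'\succeq0$. The matrices $A_i^\top H_iA_i$ and $H_i$ have the same nonzero eigenvalues. The expression in braces is therefore at most $\sum_i\big(\operatorname{tr}\varphi(H_i)-\operatorname{tr}H_iG_i^2\big)$. By (10), this is at most $\sum_i\operatorname{tr}b(G_i^2)$. $\square$

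Call a control *simple* if it is constant in time on each interval of a finite deterministic partition of $[0,1]$, and equals $I$ on the last interval.

**Lemma A.2.** *Given finitely many simple controls $\Gamma^i$ in dimensions $k_i$, there is a control $\Gamma$ in dimension $d$ such that $\mathcal C(\Gamma)\le\sum_i\mathcal C(\Gamma^i)$ and*
$$\mathbb E\,g(A_iX^\Gamma)\le\mathbb E\,g(X^{\Gamma^i})$$
*for every $i$ and every lower semicontinuous convex $g$.*

*Proof.* Choose a common partition $(t_j)$. On $[t_j,t_{j+1})$, the value of $\Gamma^i$ is a function $\Gamma^i_j$ of its driving path up to time $t_j$. Let $W$ and the $B^i$ be independent Brownian motions, in dimensions $d$ and $k_i$. We construct $\Gamma$, adapted to $W$ alone, together with driving paths $W^i$ adapted to $(W,B^i)$.

Suppose the $W^i$ are defined up to time $t_j$. Set
$$G_{ij}=\mathbb E\big[\Gamma^i_j(W^i)\mid W_s,\ s\le t_j\big].$$
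If the interval is not the last, obtain $\Gamma_j$ from Lemma A.1 applied to $(G_{ij})_i$, with
$$\alpha=\frac12\int_{t_j}^{t_{j+1}}\frac{dt}{1-t}\ \ge\ \alpha'=\frac{t_{j+1}-t_j}2.$$
On the last interval, take $\Gamma_j=I$.

In both cases $A_i\Gamma_j^2A_i^\top\preceq G_{ij}^2$. Using the pseudoinverse, set $O_{ij}=G_{ij}^+A_i\Gamma_j$. Then $G_{ij}O_{ij}=A_i\Gamma_j$ and $O_{ij}O_{ij}^\top\preceq I$. On this interval put $\Gamma_t=\Gamma_j$ and
$$dW^i=O_{ij}\,dW+(I-O_{ij}O_{ij}^\top)^{1/2}\,dB^i.$$
Each $W^i$ is a standard Brownian motion. Hence $Y^i=\sum_j\Gamma^i_j(W^i)(W^i_{t_{j+1}}-W^i_{t_j})$ has the law of $X^{\Gamma^i}$.

Now condition on the whole path of $W$. The terms containing increments of $B^i$ have conditional mean zero. The increments of $W$ after $t_j$ are independent of the paths of $(W,B^i)$ up to $t_j$, so $\mathbb E[\Gamma^i_j(W^i)\mid W]=G_{ij}$. Thus
$$\mathbb E[Y^i\mid W]=\sum_jG_{ij}O_{ij}(W_{t_{j+1}}-W_{t_j})=A_iX^\Gamma.$$
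Jensen's inequality gives the assertion about $g$.

The last interval contributes nothing to $\mathcal C(\Gamma)$, and any other interval contributes $\mathbb E\operatorname{tr}b(\Gamma_j^2)$. The map $G\mapsto\operatorname{tr}b(G^2)$ equals $(\alpha-\alpha')\operatorname{tr}G^2$ plus an affine function, so it is convex. Therefore
$$\mathbb E\operatorname{tr}b(\Gamma_j^2)\le\sum_i\mathbb E\operatorname{tr}b(G_{ij}^2)\le\sum_i\mathbb E\operatorname{tr}b\big(\Gamma^i_j(W^i)^2\big).$$
Summing over $j$ proves the cost bound. $\square$

*Proof of (3).* We may assume that the right side is finite. Substitute $\beta=\mu+\Sigma^{1/2}z$, so that $q$ becomes $\gamma_d$ and the prior becomes $e^{-g_0}$ with $g_0$ convex. With $A_i=T_i^{-1/2}X_i\Sigma^{1/2}$,
$$p(y)=\int\exp\Big(-g_0(z)-\sum_{i=1}^ng_i(A_iz)\Big)dz.$$
Take simple controls $\Gamma^1,\dots,\Gamma^n$, and adjoin $A_0=I$ and $\Gamma^0\equiv I$, which has zero cost. Let $X=X^\Gamma$ be given by Lemma A.2. The Gibbs variational inequality and (9) give
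$$\begin{aligned}-\log p(y)&\le\mathbb E\,g_0(X)+\sum_{i=1}^n\mathbb E\,g_i(A_iX)-h(X)\\&\le\mathbb E_{\gamma_d}g_0-h(\gamma_d)+\sum_{i=1}^n\big(\mathbb E\,g_i(X^{\Gamma^i})+\mathcal C(\Gamma^i)\big).\end{aligned}$$
The first two terms on the last line sum to $D_{\rm KL}(q\|p)$.

For Lipschitz $g$, simple controls suffice in (2). To see this, first set a given control equal to $I$ on $[1-\varepsilon,1]$. This does not increase its cost, and moves its endpoint by at most $\sqrt{k\varepsilon}$ in $L^2$. Then take a fine uniform partition of $[0,1-\varepsilon]$, and on each interval use the average of the control over the preceding one, starting with $I$. These controls converge in $L^2(dt\otimes d\mathbb P)$, so their costs and endpoints converge. This proves (3) for Lipschitz $g_i$.

In general, apply this case to $g_i^\Lambda(z)=\inf_w\{g_i(w)+\Lambda|z-w|\}$. These functions are convex, Lipschitz and uniformly bounded below, and they increase to $g_i$. Since $\mathcal E(g_i^\Lambda)\le\mathcal E(g_i)$, dominated convergence in the integral for $p(y)$ completes the proof. $\square$

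### A.2 Proof of Theorem 2.2

The lower bounds on $\eta$ all use $n=d=1$, $x_1=1$, $y_1=0$ and $q=N(\vartheta,\tau^2)$.

**(a)** Since $\psi''\le1/4\le\tau^{-2}$, the prior $p\propto q\,e^\psi$ is log-concave. Its posterior is $q$. Thus $\mathcal F_{\eta_\infty}(q)=\log p(y)\ge\mathcal F_\eta(q)$, which gives $\eta\ge\eta_\infty$ at $(\vartheta,\tau)$. Applied to $\eta_*$, this also gives $\eta_*=\eta_\infty$.

**(b)** Let $g(z)=\psi(\vartheta+\tau z)$. Since $\max g''=\tau^2/4>1$, the set $J=\{g''>1\}$ is a nonempty open interval. For $0<\varepsilon<1/2$ and $0\le\delta\le1$, consider
$$\Gamma_t=1-\delta\,\mathbf 1\{W_{1-2\varepsilon}\in J\}\,\mathbf 1\{1-2\varepsilon\le t<1-\varepsilon\}.$$
At $\delta=0$ the objective in (2) equals $\eta_\infty$. By Gaussian integration by parts, its derivative in $\delta$ at zero is
$$\varepsilon\,\mathbb E\big[\mathbf 1\{W_{1-2\varepsilon}\in J\}\,(1-g''(W_1))\big].$$
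As $\varepsilon\to0$, the expectation tends to $-\mathbb E(g''(W_1)-1)_+<0$. So for small $\varepsilon$, and then small $\delta$, the objective is strictly below $\eta_\infty$.

**(c)** Let $\zeta=\max_{b\in\mathbb R}\{-\log\mathbb E\,e^{b\xi-g(\xi)}\}$. For the prior $N(\vartheta+b\tau,\tau^2)$,
$$D_{\rm KL}(q\|p)=b^2/2,\qquad p(y)=e^{-b^2/2}\,\mathbb E\,e^{b\xi-g(\xi)}.$$
Hence $\eta\ge\zeta$. At the maximizing $b$, the law $\nu\propto e^{bz-g(z)}\gamma_1$ is centred, so $\nu\prec\gamma_1$. Theorem 2.1 gives
$$\eta_*\le\mathbb E_\nu g+D_{\rm KL}(\nu\|\gamma_1)+\tfrac12(1-\operatorname{Var}\nu)\le\zeta+\tfrac12.$$

**(d)** Take $\vartheta=0$ and $p=N(R^2/2,R^2)$, so that $p(\beta)=p(0)e^{\beta/2-\beta^2/(2R^2)}$. Then
$$p(y)\le p(0)\int\frac{d\beta}{2\cosh(\beta/2)}=\pi\,p(0),\qquad -D_{\rm KL}(q\|p)=h(q)+\log p(0)-\frac{\tau^2}{2R^2}.$$
Letting $R\to\infty$ gives $\eta(0,\tau)\ge h(q)-\log\pi=\log(\tau\sqrt{2e/\pi})$.

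Conversely, at $\vartheta=0$ the maximizer in (c) is $b=\tau/2$ by symmetry. So
$$\zeta=-\log\mathbb E\,\frac1{2\cosh(\tau\xi/2)}=\log(\tau\sqrt{2/\pi})+o(1),$$
and $\eta_*\le\zeta+1/2$ gives the matching upper bound. $\square$

### A.3 Proof of Theorem 2.3

We reduce to Gaussian $\nu_i$ by the doubling method used for Brascamp–Lieb inequalities (Lieb, 1990; Nakamura & Tsuji, 2025). Here the losses and the laws $\nu_i$ must be doubled together.

Let $\mathcal S=\{\nu:\nu\prec\gamma_1\}$. Its members are log-concave with variance at most one, so their fourth moments are uniformly bounded. We first need the following lemma. Its analogue for ordinary log-concavity appears in Santambrogio & Wang (2016).

**Lemma A.3.** *The average of the quantile functions of two laws in $\mathcal S$ is the quantile function of a law in $\mathcal S$.*

*Proof.* For a density $e^{-U}$ on an interval, with quantile function $Q$, put $w=Q'$ and $J=1/w=e^{-U(Q)}$. Then $J'=-U'(Q)$. So $U(z)-z^2/2$ is convex exactly when $J''\le-w$ in the sense of distributions.

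Let $w_0,w_1$ satisfy this condition, and put $w=(w_0+w_1)/2$. Then $J$ is the harmonic mean of $J_0$ and $J_1$. The harmonic mean is smooth and concave, with partial derivatives $w_k^2/(2w^2)$. Hence, as measures,
$$J''\le\frac{w_0^2J_0''+w_1^2J_1''}{2w^2}\le-\frac{w_0^3+w_1^3}{2w^2}\le-w.$$
Averaging also preserves the zero mean. $\square$

**Step 1: reformulation.** Change variables so that $q=\gamma_d$. Then $f_i=\vartheta_i+\tau_iu_i^\top z$ with $|u_i|=1$, and the prior has a precision matrix $P\succ0$. Put
$$\kappa_i=\tau_i^2/s_i^2=1/(u_i^\top P^{-1}u_i)\in(0,1].$$
After standardizing $f_i$, the difference $D_{\rm KL}(\nu\|p_i)-D_{\rm KL}(q_i\|p_i)$ becomes
$$R_i(\nu)=h(\gamma_1)-h(\nu)-\frac{\kappa_i}2(1-\operatorname{Var}\nu)=D_{\rm KL}(\nu\|\gamma_1)+\frac{1-\kappa_i}2(1-\operatorname{Var}\nu).$$
For a tuple $g=(g_i)$ of convex functions, let $V_g(z)=\frac12z^\top Pz+\sum_ig_i(u_i^\top z)$ and
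$$M(g)=\sup_{b\in\mathbb R^d}\Big\{-\log\int e^{b^\top z-V_g(z)}dz\Big\}.$$
Set $C_0=\frac12\operatorname{tr}P-h(\gamma_d)$. The linear part of the log prior is one choice of $b$, so (7) follows if
$$D(g,\nu):=C_0+\sum_i\big(\mathbb E_{\nu_i}g_i+R_i(\nu_i)\big)-M(g)\ge0\qquad\text{for all }\nu\in\mathcal S^n.\tag{11}$$

By Moreau approximation and dominated convergence, it suffices to prove (7) when each $g_i'$ is $\Lambda$-Lipschitz, for an arbitrary fixed $\Lambda$. Adding affine functions to the $g_i$ leaves $D$ unchanged, so we normalize $g_i(0)=g_i'(0)=0$. The resulting class $\mathcal G$ is compact under locally uniform convergence, and its members lie between $0$ and $\Lambda z^2/2$.

The supremum defining $M$ is attained when the tilted density is centred. The Gibbs variational principle therefore gives
$$M(g)=\min\big\{\mathbb E_\rho V_g-h(\rho):\ \rho\text{ centred, with finite second moment}\big\}.\tag{12}$$
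Thus $M$ is upper semicontinuous and bounded above on $\mathcal G^n$. A weak limit of laws in $\mathcal S$ with bounded relative entropy again lies in $\mathcal S$, and second moments converge. It follows that $D$ is lower semicontinuous with compact sublevel sets. It attains its minimum $D_0$, and its minimizers form a compact set.

**Step 2: doubling.** Define
$$g_i^s(t)=g_i\Big(\frac{s+t}{\sqrt2}\Big)+g_i\Big(\frac{s-t}{\sqrt2}\Big),\qquad\tilde g_i(s)=\inf_{\nu\in\mathcal S}\big\{\mathbb E_\nu g_i^s+R_i(\nu)\big\}.$$
Up to affine functions, $g_i^s\in\mathcal G$. The same holds for $\tilde g_i$, for two reasons.

- The function $\tilde g_i(s)-\Lambda s^2/2$ is a finite infimum of concave functions, so it is concave and continuous.
- In terms of the quantile function $Q$ of $\nu$, the expression in braces is a constant plus $\int_0^1\big(g_i^s(Q)+\kappa_iQ^2/2-\log Q'\big)$. This is jointly convex in $(s,Q)$, so Lemma A.3 shows that $\tilde g_i$ is convex.

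Fix $s\in\mathbb R^d$, and apply $D\ge D_0$ to the tuple $(g_i^{u_i^\top s})_i$. Taking $b=0$ in the definition of $M$ gives
$$-\log\int\exp\Big(-V_g\big(\tfrac{s+t}{\sqrt2}\big)-V_g\big(\tfrac{s-t}{\sqrt2}\big)\Big)dt\le C_0-D_0+V_{\tilde g}(s).$$
Consequently, for every $b$,
$$\Big(\int e^{b^\top z-V_g(z)}dz\Big)^2\ge e^{D_0-C_0}\int e^{\sqrt2\,b^\top s-V_{\tilde g}(s)}ds.$$
This yields $2M(g)\le C_0-D_0+M(\tilde g)$.

Next let $Z,Z'$ be independent with law $\nu_i$. Let $\tilde\nu_i$ be the law of $S=(Z+Z')/\sqrt2$, and let $\nu_i^s$ be the law of $(Z-Z')/\sqrt2$ given $S=s$. Prékopa's theorem gives $\tilde\nu_i\in\mathcal S$. Each $\nu_i^s$ is symmetric and has a log-concave density with respect to $\gamma_1$, so it also lies in $\mathcal S$. The chain rules for entropy and variance give $2R_i(\nu_i)=R_i(\tilde\nu_i)+\mathbb E\,R_i(\nu_i^S)$. Hence
$$2\big(\mathbb E_{\nu_i}g_i+R_i(\nu_i)\big)\ge\mathbb E_{\tilde\nu_i}\tilde g_i+R_i(\tilde\nu_i).$$

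Together these inequalities show that $2D(g,\nu)\ge D_0+D(\tilde g,\tilde\nu)$. So doubling maps minimizers to minimizers. Iterating, and using compactness and the central limit theorem, we obtain a minimizer with $\nu_i=N(0,v_i)$, where $0<v_i\le1$.

**Step 3: Gaussian laws.** We claim that some $C\succ0$ satisfies $u_i^\top Cu_i\le v_i$ for all $i$, and
$$\operatorname{tr}PC-\log\det C\le\operatorname{tr}P+\sum_i\big(-\log v_i-\kappa_i(1-v_i)\big).\tag{13}$$
Given the claim, take $\rho=N(0,C)$ in (12). Convexity gives $\mathbb E_\rho\,g_i(u_i^\top z)\le\mathbb E_{\nu_i}g_i$. Then (13) gives $D_0\ge0$, which proves (11).

By Lagrange duality, the constrained minimum of the left side of (13) is
$$\sup_{a_i\ge0}\Big\{d+\log\det\Big(P+\sum_ia_iu_iu_i^\top\Big)-\sum_ia_iv_i\Big\}.$$
Split $a_i=a_i'+a_i''$ with $a_i'=\min(a_i,1-\kappa_i)$, and put $N=P+\sum_ia_i'u_iu_i^\top$. Whenever $a_i''>0$, the Sherman–Morrison formula gives $u_i^\top N^{-1}u_i\le1/(\kappa_i+a_i')=1$. Adding the remaining rank-one terms one at a time, we obtain
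$$\begin{aligned}\log\det\Big(P+\sum_ia_iu_iu_i^\top\Big)&\le\log\det N+\sum_i\log(1+a_i'')\\&\le\operatorname{tr}P-d+\sum_i\big(a_i'+\log(1+a_i'')\big).\end{aligned}$$
Finally,
$$a_i'(1-v_i)\le(1-\kappa_i)(1-v_i),\qquad\log(1+a_i'')-a_i''v_i\le-\log v_i-(1-v_i).$$
Summing these inequalities proves (13). $\square$

### A.4 Proof of Theorem 3.1

**(a)** We adapt the volume ratio argument of Ball (1991). A factor $\log(n/d)$ of the same origin appears for polytopes in Ball & Pajor (1990). We use Ball's form of the Brascamp–Lieb inequality: if unit vectors $v_j$ and weights $c_j>0$ satisfy $\sum_jc_jv_jv_j^\top=I$, then
$$\int\prod_jF_j(v_j^\top z)^{c_j}\,dz\le\prod_j\Big(\int F_j\Big)^{c_j}$$
for all nonnegative integrable $F_j$.

The objective $\mathcal F_{\eta^{(a)}}$ has a maximizer, because its likelihood terms are nonpositive and the divergence is coercive. Change variables so that this maximizer is $\gamma_d$. Write the negative log prior as $c+b_0^\top z+\frac12z^\top Pz$, and the negative log-likelihood terms as $g_i(u_i^\top z)$ with $|u_i|=1$. Set
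$$\bar g_i=\frac{g_i(a)+g_i(-a)}2,\qquad b_i=\frac{g_i'(a)+g_i'(-a)}2,\qquad w_i=a\,\frac{g_i'(a)-g_i'(-a)}2>0.$$
Stationarity in the mean and the covariance reads
$$b_0+\sum_ib_iu_i=0,\qquad P+\sum_iw_iu_iu_i^\top=I.\tag{14}$$
Put $w=\sum_iw_i=d-\operatorname{tr}P$. The matrix $\sum_iw_iu_iu_i^\top$ has rank $r$ and is at most $I$, so $w\le r$.

Each $g_i$ lies above the maximum of its tangents at $\pm a$. Thus, for some $t_i\in\mathbb R$,
$$g_i(t)\ge\bar g_i+b_it-w_i+w_i|t-t_i|/a.$$
Insert this into the integral for $p(y)$. The linear terms cancel by (14). Diagonalize $P$, and apply the Brascamp–Lieb inequality with $e^{-|t-t_i|/a}$ along $u_i$ and $e^{-t^2/2}$ along the eigenvectors of $P$. This gives
$$\log p(y)\le-c-\sum_i\bar g_i+w\log(2ea)+\frac{d-w}2\log(2\pi).$$
On the other hand,
$$\max_q\mathcal F_{\eta^{(a)}}(q)=-c-\sum_i\bar g_i-\frac{d-w}2+\frac d2\log(2\pi e)-nL(a).$$
Subtracting, we find
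$$\Delta_{\eta^{(a)}}\le w\log\big(a\sqrt{2e/\pi}\big)+nL(a).$$

For $a\ge2$, the Gaussian tail bound gives
$$L(a)\le\frac{(a+2/a)\phi(a)}{0.95}\le\tfrac12e^{-a^2/4}.$$
With $a^2=4\log(en/r)$, this gives $nL(a)\le r/(2e)$. The result follows from $\log(2\sqrt{2e/\pi})+1/(2e)<1.2$ and $\eta_*\le\eta^{(a)}$.

**(b)** Taking $b=0$ in the proof of Theorem 2.2(c) shows that
$$\eta(\vartheta,\tau)\ge-\log\big(1-\mathbb E\,\psi'(\vartheta+\tau\xi)\big)\ge\tfrac12\Phi(\vartheta/\tau).$$
Let all responses be zero, and let each covariate be one of $Re_1,\dots,Re_d$, each used at least $N=\lfloor n/d\rfloor$ times. Then $p(y)\to2^{-d}$ as $R\to\infty$.

For $q=N(\mu,\Sigma)$, put $z_j=\mu_j/\sqrt{\Sigma_{jj}}$. Since the prior is a product measure,
$$D_{\rm KL}(q\|p)\ge\frac12\sum_j\big(\Sigma_{jj}(1+z_j^2)-1-\log\Sigma_{jj}\big)\ge\frac12\sum_j\log(1+z_j^2).$$
Therefore
$$-\mathcal F_\eta(q)\ge\sum_{j=1}^d\Big(\frac N2\Phi(z_j)+\frac12\log(1+z_j^2)\Big).$$

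If $z_j^2\ge\frac12\log N$, the $j$th term is at least $\frac12\log(1+\log N)-\frac12\log2$. Otherwise,
$$\Phi(z_j)\ge\phi(|z_j|+1)\ge\frac{e^{-z_j^2-1}}{\sqrt{2\pi}}\ge\frac1{7\sqrt N},$$
and the term is at least $\sqrt N/14\ge\frac12\log N+1-\log14$. In both cases it is at least $\frac12\log(1+\log N)-1.7$.

Since $\log(en/d)\le2(1+\log N)$, we obtain, as $R\to\infty$,
$$\Delta_\eta\ge\frac d2\log\log\frac{en}d-\big(1.7+\tfrac32\log2\big)d-o(1).$$
This proves (b).

**(c)** Take $x_1=R$ and $y_1=0$. Then $p(y)=1/2$ by symmetry, while
$$\mathcal F_{\eta_\infty}(q)\le-R\,\mathbb E_q\beta_+-D_{\rm KL}(q\|p).$$
For each $K>0$, the Gaussians with divergence at most $K$ form a compact set, on which $\mathbb E_q\beta_+$ has a positive minimum. So $\sup_q\mathcal F_{\eta_\infty}(q)\le-K$ for all large $R$. $\square$

### A.5 Proof of Corollary 3.2

We have $\eta_*(\vartheta,\tau)\ge\psi(\vartheta)$ and $\mathbb E_q\log p\le\log p(\mu)$. Hence
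$$\mathcal F_{\eta_*}(q)\le\log p(y)+\log\pi(\mu)+h(q).$$
By the slicing theorem (Klartag & Lehec, 2024), every log-concave density on $\mathbb R^d$ is bounded by $C^d(\det\operatorname{Cov})^{-1/2}$, for a universal constant $C$. Applying this to the posterior gives
$$\frac12\log\frac{\det\Sigma}{\det\operatorname{Cov}\pi}\ge-\frac d2\log\log\frac{en}d-C'd$$
with $C'$ universal. This is the first assertion.

For the second, use the data of Theorem 3.1(c). As $R\to\infty$, the posterior variance tends to that of a half-normal law, which is positive. The maximizer $N(\mu,\sigma^2)$ of the exact ELBO satisfies
$$-\mu=R\,\mathbb E\,\psi'\big(R(\mu+\sigma\xi)\big),\qquad\sigma^{-1}-\sigma=R\,\mathbb E\big[\xi\,\psi'\big(R(\mu+\sigma\xi)\big)\big].$$

Suppose that $\sigma$ stays bounded away from zero along a sequence $R\to\infty$. The first equation forces $\mu\to-\infty$, and the second gives $\sigma\le1$. So $(\sigma^{-1}-\sigma)/|\mu|\to0$.

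This ratio is the mean of $\xi$ under the weight $\psi'(R(\mu+\sigma\xi))$. Since $\psi'$ is log-concave and $\mu<0$, the quotient of this weight by $\psi'(R\sigma\xi)$ is increasing in $\xi$. The mean is therefore at least its value for $\mu=0$, which tends to $\mathbb E|\xi|>0$. This contradiction shows that $\sigma\to0$. $\square$
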